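# Particle Swarm Optimization – Sharp Variance Lower Bounds for Predetermined Parameter Schedules in Stagnation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The parameters of Particle Swarm Optimization (PSO) may be held constant or varied during the run. For constant parameters, Jiang, Luo and Yang (2007) determined when the variance of a stagnating particle converges. They also identified its convergence factor $\lambda_{\max D}$, and proposed this factor as the quantity that balances exploration and exploitation. They left variable parameters outside their analysis. This paper asks how far their convergence range and convergence factor can be improved by letting the parameters vary.

One coordinate of one particle is updated by

$$V_{t+1}=\omega_tV_t+c_{1,t}r_{1,t}(P_i-X_t)+c_{2,t}r_{2,t}(P_g-X_t),\tag{1}$$

$$X_{t+1}=X_t+V_{t+1}.\tag{2}$$

The numbers $r_{1,t},r_{2,t}$ are independent and uniform on $[0,1]$. The initial state $(X_0,V_0)$ is square integrable and independent of them. Except in Section 3.4, the swarm is in stagnation, so the best positions $P_i,P_g$ are constants. Expectation and variance are written $E$ and $D$.

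A *schedule* is any sequence of real triples $\{\omega_t,c_{1,t},c_{2,t}\}$ fixed in advance. It need not be bounded, periodic or slowly varying. For the expectation, schedules are very powerful: whenever $c_1+c_2>0$, a suitable inertia schedule brings $EX_t$ to its equilibrium in two steps. For the variance, we prove the following.

- **Convergence factor.** Fix any real $c$, and let $L(c)$ be the smallest $\lambda_{\max D}$ among constant triples with $c_1+c_2\ge2c$. If $X_0,V_0$ are uncorrelated, every schedule with $c_{1,t}+c_{2,t}\ge2c$ satisfies
$$DX_t\ge\tfrac15L(c)^tDX_0\quad\text{for all }t.$$
Constant parameters attain this exponential rate when $P_i=P_g$.
- **Convergence range.** For fixed $c_1,c_2>0$ and $P_i\ne P_g$, some inertia schedule keeps the variance bounded if and only if a constant inertia weight does. For $c_1=c_2=c$, the condition is $c<c_*=24/(7+2\sqrt6)\approx2.017$.
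- **Limiting variance.** For $c_1=c_2=c\in[1,c_*)$, no inertia schedule gives a smaller $\limsup DX_t$ than the constant $\omega=\sqrt c-1$.

Divergence above $c_*$ is also proved without stagnation, in the second moment. That result needs nonnegative acceleration coefficients, bounded best positions, and a positive probability that the particle is sufficiently far from them at some step.

Section 2 reviews earlier work. Section 3 proves the lower bounds, and Section 4 derives their consequences for parameter selection. Section 5 compares schedules with constants and gives examples showing why the hypotheses are needed. Section 6 concludes.

## 2. Related Works

Throughout, write

$$\mu_t=\frac{c_{1,t}+c_{2,t}}2,\qquad R_t=\frac{c_{1,t}^2+c_{2,t}^2}{12}\ge\frac{\mu_t^2}6,\tag{3}$$

and drop the index for constant parameters.

Jiang et al. (2007) showed that, with $\psi=1+\omega-\mu$, the variance recurrence has characteristic polynomial

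$$f(\lambda)=\lambda^3-(\psi^2+R-\omega)\lambda^2+\omega(\psi^2-R-\omega)\lambda-\omega^3.\tag{4}$$

The largest modulus of its roots is $\lambda_{\max D}$. For $R>0$, their Corollary 2 guarantees convergence of the variance exactly when $|\omega|<1$ and $f(1)>0$. The limit is

$$DX=\frac{(c_1c_2)^2(1+\omega)}{6(c_1+c_2)^2f(1)}(P_g-P_i)^2.\tag{5}$$

Their two additional coefficients $a,b$ are set to 1 here, as they recommend.

Poli (2009) also analyzed the first two moments in stagnation. Bonyadi and Michalewicz (2016) allowed coefficients and best positions drawn from fixed distributions. Cleghorn and Engelbrecht (2018) allowed best positions with convergent moments. More recently, Borghi et al. (2026) connected fixed-parameter stability with a regularized mean-field model. The number $c_*$ is the top of the known constant-parameter region. What is new here is that it also limits all inertia schedules.

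Shi and Eberhart (1998) introduced a decreasing inertia weight, and Ratnaweera et al. (2004) varied the acceleration coefficients. Harrison et al. (2016) derived convergence conditions for individual inertia strategies and compared 18 strategies experimentally, finding a constant weight hard to beat. To our knowledge, no sharp variance bound over all schedules has been given.

In control terms, an inertia schedule is a time-varying static output feedback. Without noise, such feedback can achieve much more than a constant gain (Aeyels & Willems, 1992). Wu et al. (2024) showed that periodic schedules do not improve the optimal worst-case rate in a deterministic optimization setting. For multiplicative noise and constant parameters, Zhang (2016) observed numerically that momentum does not help a scalar model at its best step size, and Kidambi et al. (2018) proved limitations of momentum.

Two ideas below are borrowed. Proving that steady operation is optimal by means of a storage function is standard in control (Angeli et al., 2012). The work lies in finding the function, which here contains the square root of a covariance determinant. The scalar minimization in Theorem 2 is the one behind the uncertainty threshold principle (Athans et al., 1977).

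## 3. Stochastic Analysis of PSO with Parameter Schedules

### 3.1 Iteration equations of the variance

Let $Z_t=X_t-EX_t$, $W_t=V_t-EV_t$ and $X_{-1}=X_0-V_0$. Then

$$W_{t+1}=\omega_tW_t-\mu_tZ_t+\eta_t,\qquad Z_{t+1}=Z_t+W_{t+1},\tag{6}$$

where

$$\eta_t=c_{1,t}(r_{1,t}-\tfrac12)(P_i-X_t)+c_{2,t}(r_{2,t}-\tfrac12)(P_g-X_t).$$

The variable $\eta_t$ has mean zero given the past, and

$$E\eta_t^2=R_tDX_t+\tfrac1{12}\left[c_{1,t}^2(P_i-EX_t)^2+c_{2,t}^2(P_g-EX_t)^2\right]\ge R_tDX_t.\tag{7}$$

Put

$$p_t=DX_t,\qquad\Gamma_t=\operatorname{Cov}(X_t,X_{t-1}),\qquad S_t=\sqrt{p_tp_{t-1}-\Gamma_t^2}.$$

Suppose $p_t>0$. Write $W_t=xZ_t+W_t^\perp$, where $W_t^\perp$ is orthogonal to $Z_t$ and has variance $y^2p_t$ with $y\ge0$. Since $Z_{t-1}=Z_t-W_t$,

$$p_{t-1}=((1-x)^2+y^2)p_t,\qquad\Gamma_t=(1-x)p_t,\qquad S_t=yp_t.\tag{8}$$

With $U=\mu_t-1-\omega_tx$ and $N=\sqrt{\omega_t^2y^2+E\eta_t^2/p_t}$, Eq. (6) gives

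$$p_{t+1}=(U^2+N^2)p_t,\qquad\Gamma_{t+1}=-Up_t,\qquad S_{t+1}=Np_t.\tag{9}$$

### 3.2 Construction of the best constant inertia weight

Call a pair $(\mu,R)$ *admissible* in either of two cases:

- **(A)** $\mu\ge1$ and $R\ge\mu^2/6$;
- **(B)** $6/7\le\mu<1$ and $R=\mu^2/6$.

Every admissible pair is realized by $c_{1,2}=\mu\pm\sqrt{6R-\mu^2}$. Case (A) covers all real coefficients with $c_1+c_2\ge2$.

For $\lambda>0$ and $u>-1$ with $u^2<\lambda$, introduce

$$\ell=\lambda+u,\qquad n=\sqrt{\lambda-u^2},\qquad k=\frac{u\ell}{\lambda(1+u)}.\tag{10}$$

Since $1-k=n^2/(\lambda(1+u))$, we have $(1-k)u\ell=kn^2$. The number $\lambda$ in the next lemma will turn out to be the optimal convergence factor, and $k\lambda$ the optimal inertia weight.

**Lemma 1.** For every admissible pair, there are such $\lambda,u$ with

$$\mu=1+u+k\ell,\qquad R=(1-k^2)n^2,\tag{11}$$

$$k^2\le\tfrac25,\qquad h:=\frac{2u}{(1+k)n}\in[-1,1].\tag{12}$$

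In case (A), $u,k\ge0$. In case (B), $\lambda\le1/5$, $-\min(\lambda,1/7)\le u<0$ and $-1/16\le k\le0$.

**Proof:** Let

$$G_\lambda(u)=1+u+\frac{u(\lambda+u)^2}{\lambda(1+u)},\qquad\text{so that}\qquad G_\lambda'(u)=1+2k+\frac{\ell^2}{\lambda(1+u)^2}.$$

The first equation in (11) is $G_\lambda(u)=\mu$. Whenever (11) holds, the inequality $R\ge\mu^2/6$ gives

$$h^2=\frac{4u^2}R\cdot\frac{1-k}{1+k}\le\frac{24u^2}{\mu^2}\cdot\frac{1-k}{1+k}.\tag{13}$$

*Case (A).* If $\mu=1$, take $u=0$ and $\lambda=R$. Suppose $\mu>1$. On $[0,\infty)$, the function $G_\lambda$ increases strictly from 1 to $\infty$. Thus $G_\lambda(u)=\mu$ has a unique positive solution, continuous in $\lambda$.

Since $G_\lambda(\sqrt\lambda)=(1+\sqrt\lambda)^2$, this solution satisfies $u^2\le\lambda$ for $\lambda\ge(\sqrt\mu-1)^2$, with equality at the endpoint. The expression $(1-k^2)(\lambda-u^2)$ vanishes at that endpoint. It tends to infinity with $\lambda$, because $u<\mu$ and $k<\mu/\lambda$. It therefore takes the value $R$, and at that point $n>0$ and $0<k<1$.

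To bound $h$, put $\xi=u/(1+u)$. Then $k\ge\xi$, and $\ell^2\ge4\lambda u$ gives

$$\mu/u\ge1/\xi+4\xi\ge4.$$

If $\xi\le1/5$, then $\mu/u\ge5$, and (13) gives $h^2\le24/25$. If $\xi\ge1/5$, it gives $h^2\le\frac{24}{16}\cdot\frac23=1$.

To bound $k$, use $u+k\ell=\mu-1$:

$$k^2n^2=(1-k)\,u\cdot k\ell\le(1-k)\frac{\mu^2}4\le\frac32(1-k)(1-k^2)n^2.$$

If $k^2>2/5$, then $k>3/5$ and the right side is below $\frac9{25}n^2$, a contradiction.

*Case (B).* Let $\lambda\in[1-\mu,1/5]$. For $u\in[-\lambda,0]$,

$$0\le-k\le\frac\lambda{4(1-\lambda)}\le\frac1{16}.$$

So $G_\lambda$ increases strictly from $1-\lambda$ to 1 on this interval. There is a unique solution of $G_\lambda(u)=\mu$, continuous in $\lambda$. It satisfies $0<-u\le1-\mu\le1/7$, because $k\ell\le0$.

At $\lambda=1-\mu$, we have $u=-\lambda$ and $k=0$, so

$$(1-k^2)(\lambda-u^2)=\mu(1-\mu)\le R.$$

At $\lambda=1/5$, the same expression is at least $\frac{255}{256}(\frac15-\frac1{49})>\frac16>R$. Hence (11) has a solution. Finally, (13) gives $h^2\le\frac{24}{36}\cdot\frac{17}{15}<1$. □

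### 3.3 Lower bound on the variance of particle's position

Fix an admissible pair and the numbers from Lemma 1. Define

$$\beta=\frac{h(1-k)n}2,\qquad\gamma=\frac{1+k^2}{1-k^2}\,n.$$

From $u=h(1+k)n/2$ and $(1-k)u\ell=kn^2$, we obtain

$$u+\beta=hn,\qquad u-\beta=khn,\qquad h\ell=\frac{2kn}{1-k^2},\qquad\gamma^2=n^2+h^2\ell^2,\tag{14}$$

$$\lambda+\beta^2=n^2+\tfrac12(1+k^2)h^2n^2\le\tfrac12(3+k^2)n^2.\tag{15}$$

The storage function is

$$\Phi_t=p_t-\lambda p_{t-1}-2\beta\Gamma_t+2\gamma S_t.\tag{16}$$

By (8) and (9),

$$\Phi_{t+1}=H(U,N)\,p_t,\qquad\lambda\Phi_t=J(x,y)\,p_t,\tag{17}$$

where

$$H(U,N)=(U+\beta)^2+N^2+2\gamma N-\lambda-\beta^2,$$

$$J(x,y)=\lambda+\beta^2+\gamma^2-(\lambda+\beta-\lambda x)^2-(\gamma-\lambda y)^2.$$

The main step is an inequality between $H$ and $J$ that holds for every inertia weight.

**Lemma 2.** Let $\omega,x$ be real, $y\ge0$, $\mu'\ge\mu$ and $R'\ge\max(R,\mu'^2/6)$. Put $U=\mu'-1-\omega x$ and $N=\sqrt{\omega^2y^2+R'}$. Then

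$$H(U,N)\ge\max\left\{J(x,y),\ \tfrac32n^2,\ \lambda+\beta^2\right\},\qquad J(x,y)\le\tfrac{15}2n^2.$$

**Proof:** Let $g(r)=r+2\gamma\sqrt{(1-k^2)r}$. This function is increasing, and $g(R)=(3+k^2)n^2$. Since $N\ge\sqrt R$, Eq. (15) gives

$$H\ge g(R)-\lambda-\beta^2\ge\tfrac12(3+k^2)n^2\ge\max\{\tfrac32n^2,\lambda+\beta^2\}.$$

Since $k^2\le2/5$, we also have

$$J\le\lambda+\beta^2+\gamma^2\le(\tfrac{17}{10}+\tfrac{49}9)n^2<\tfrac{15}2n^2.$$

It remains to prove $H\ge J$. In case (A), we may assume $x\ge0$. Indeed, if $x<0$, replacing $(\omega,x)$ by $(-\omega,-x)$ preserves $H$ and increases $J$, because $\lambda+\beta>0$.

Put $\delta=\mu'-\mu$ and define the plane vectors

$$\mathbf z=(x,y),\quad\mathbf a=(\mu-1+\beta,-k\gamma),\quad\mathbf a'=\mathbf a+(\delta,0),\quad\mathbf b=(\lambda+\beta,\gamma).$$

The Cauchy–Schwarz inequality gives $N\ge k\omega y+\sqrt{(1-k^2)R'}$. Insert this in the term $2\gamma N$ and complete the square:

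$$H-J\ge|\mathbf a'-\omega\mathbf z|^2+|\mathbf b-\lambda\mathbf z|^2+g(R')-K_0,$$

where $K_0=2\lambda+2\beta^2+(1+k^2)\gamma^2$. For any unit vector $\mathbf e=(e_1,e_2)$ orthogonal to $\mathbf z$, it follows that

$$H-J\ge(\mathbf a'\cdot\mathbf e)^2+(\mathbf b\cdot\mathbf e)^2+g(R')-K_0.\tag{18}$$

The inertia weight no longer appears.

The vectors $\boldsymbol\zeta=(\ell,n)$ and $\boldsymbol\zeta'=(n,-\ell)$ are orthogonal and have equal length. By (11) and (14),

$$\mathbf a=k\boldsymbol\zeta+h\boldsymbol\zeta',\qquad\mathbf b=\boldsymbol\zeta-kh\boldsymbol\zeta'.$$

The cross terms therefore cancel in the following sum, and $|h|\le1$ gives

$$\begin{aligned}(\mathbf a\cdot\mathbf e)^2+(\mathbf b\cdot\mathbf e)^2&=(1+k^2)\left[(\boldsymbol\zeta\cdot\mathbf e)^2+h^2(\boldsymbol\zeta'\cdot\mathbf e)^2\right]\\&\ge(1+k^2)h^2(\ell^2+n^2)=K_0-g(R).\end{aligned}\tag{19}$$

The last equality follows from (14) and (15). By (18) and (19), it suffices to show

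$$(\mathbf a'\cdot\mathbf e)^2+g(R')\ge(\mathbf a\cdot\mathbf e)^2+g(R).\tag{20}$$

*Case (A).* Since $x,y\ge0$, we can choose $e_1\ge0\ge e_2$. The coordinates of $\mathbf a$ satisfy $a_1\ge0\ge a_2$. Hence $\mathbf a'\cdot\mathbf e\ge\mathbf a\cdot\mathbf e\ge0$, and (20) follows.

*Case (B).* Here $R'\ge R(1+\delta/\mu)^2$, so

$$g(R')\ge g(R)+4n^2\delta/\mu.$$

Expanding the square gives

$$(\mathbf a'\cdot\mathbf e)^2\ge(\mathbf a\cdot\mathbf e)^2-\delta(2|a_1|+|a_2|).$$

Since $a_1=k\ell+2u/(1+k)$ and $a_2=-k\gamma$,

$$2|a_1|+|a_2|=4|u|+|k|\left(2\ell+\frac{4|u|}{1-|k|}+\gamma\right)\le4|u|+4|k|.$$

The last step uses $0\le\ell\le1/5$, $|u|\le1/7$, $|k|\le1/16$ and $\gamma<2$. Also $\mu\le1-|u|$ and $(1-|u|)|k|=|u|\ell/\lambda\le\ell$. Therefore

$$\mu(2|a_1|+|a_2|)\le4|u|(1-|u|)+4\ell=4n^2,$$

which proves (20). □

For given $(\mu,R)$, let $\Lambda(\mu,R)$ be the infimum of $\lambda_{\max D}$ over constant $\omega\in\mathbb R$.

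**Theorem 1.** Let $(\mu,R)$ be admissible. In stagnation, every schedule with $\mu_t\ge\mu$ and $R_t\ge R$ for all $t$ satisfies

$$DX_t\ge\tfrac15\Lambda(\mu,R)^{t-s}DX_s\qquad(t\ge s\ge0).\tag{21}$$

Moreover, $\Lambda(\mu,R)$ is the number $\lambda$ of Lemma 1, and the infimum is attained at $\omega^*=k\lambda$. If $P_i=P_g$, the constant parameters $(\omega^*,\mu,R)$ give $DX_t=O(\Lambda(\mu,R)^t)$.

**Proof:** We first prove (21) with $\lambda$ in place of $\Lambda$. We may suppose $t>s$ and $p_s>0$. By (9), all later variances are positive. At each step $j\ge s$, apply Lemma 2 with $\mu'=\mu_j$ and $R'=E\eta_j^2/p_j$, as (3) and (7) permit. By (17),

$$\Phi_{j+1}\ge\lambda\Phi_j,\qquad\Phi_{j+1}\ge\tfrac32n^2p_j,\qquad\lambda\Phi_j\le\tfrac{15}2n^2p_j.$$

Consequently

$$\tfrac{15}2n^2p_t\ge\lambda\Phi_t\ge\lambda^{t-s}\Phi_{s+1}\ge\tfrac32n^2\lambda^{t-s}p_s.$$

To identify $\lambda$, take constant parameters and $P_i=P_g$, translated to 0. The moments $(EX_t^2,E(X_tX_{t-1}),EX_{t-1}^2)$ evolve by the linear map

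$$T(m_1,m_2,m_3)=\big((\psi^2+R)m_1-2\psi\omega m_2+\omega^2m_3,\ \psi m_1-\omega m_2,\ m_1\big).$$

Its characteristic polynomial is (4). The bound just proved, applied with $DX_0>0$, shows that $\lambda_{\max D}\ge\lambda$ for every $\omega$.

For $\omega=k\lambda$, Eq. (11) gives $\psi=-u(1+k)$, and substitution yields

$$T(\lambda,-u,1)=\lambda\,(\lambda,-u,1).$$

Regard triples as symmetric $2\times2$ matrices. The map $T$ preserves positive semidefiniteness, since it sends moment matrices to moment matrices. The eigenvector above is positive definite, with determinant $n^2$. Every symmetric matrix lies between two multiples of it in the semidefinite order, so $\|T^t\|=O(\lambda^t)$. This proves the remaining statements. □

**Remark.** The hypothesis $R_j\ge R$ was used only through the inequality $E\eta_j^2\ge R\,DX_j$ for $j\ge s$.

Schedules with smaller acceleration are covered by a simpler bound.

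**Theorem 2.** In stagnation, if $X_0,V_0$ are uncorrelated, every schedule satisfies $DX_t\ge7^{-t}DX_0$. The constant triple $\{0,6/7,6/7\}$ has $\lambda_{\max D}=1/7$.

**Proof:** Let $q_t=\min_\tau D(X_t-\tau V_t)$. Then $q_t\le DX_t$ and $q_0=DX_0$. For any $\tau$, put $\sigma=(1-\tau)\mu_t$. By (6),

$$Z_{t+1}-\tau W_{t+1}=(1-\sigma)Z_t+(1-\tau)\omega_tW_t+(1-\tau)\eta_t.$$

By (3) and (7), its variance is at least $[(1-\sigma)^2+\sigma^2/6]q_t\ge q_t/7$. Hence $q_{t+1}\ge q_t/7$. For the stated triple, $\lambda_{\max D}=\psi^2+R=1/49+6/49$. □

The next lemma shows when $\Lambda$ must exceed 1.

**Lemma 3.** If $(\mu,R)$ is admissible and $\Lambda(\mu,R)\le1$, then $\sqrt R\le2\sqrt\mu-\mu$. In particular, $\Lambda(c,c^2/6)>1$ for $c>c_*$.

**Proof:** For $\mu>0$ and $|\omega|<1$, Eq. (4) gives

$$\begin{aligned}\frac{f(1)}{1+\omega}&=\mu(1-\omega)\left(2-\frac\mu{1+\omega}\right)-R\\&=\mu(2-\sqrt\mu)^2-R-\frac{2\mu(1+\omega-\sqrt\mu)^2}{1+\omega}.\end{aligned}\tag{22}$$

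If $\Lambda\le1$, then $|\omega^*|=|k|\lambda<1$, and $f(1)\ge0$ at $\omega^*$ because $f$ has no root above 1. The first line forces $\mu<4$, and the second forces $R\le\mu(2-\sqrt\mu)^2$. For $(\mu,R)=(c,c^2/6)$, these give $c\le c_*$. □

### 3.4 Divergence without the stagnation assumption

In this subsection, $P_i(t)$ and $P_g(t)$ may depend arbitrarily on the history of the swarm. The numbers $r_{1,t},r_{2,t}$ are independent of that history. We assume only that $|P_i(t)|,|P_g(t)|\le B$ for some constant $B>0$. This holds for any objective and topology if best positions are accepted only inside a bounded search box. Velocities and positions are not clamped.

**Theorem 3.** Let $c>c_*$, $\lambda=\Lambda(c,c^2/6)$, $1<\theta<\lambda$ and $K=45/(1-\theta/\lambda)$. Under the assumptions above, every schedule with $c_{1,t},c_{2,t}\ge0$ and $c_{1,t}+c_{2,t}\ge2c$ satisfies

$$EX_t^2\ge\tfrac15\theta^{t-s}E\left[X_s^2\,\mathbf 1\{|X_s|\ge KB\}\right]\qquad(t\ge s\ge0).$$

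**Proof:** We may suppose that $\{|X_s|\ge KB\}$ has positive probability, and condition on it. Define $p_t,\Gamma_t,S_t,\Phi_t,x,y$ using uncentered moments under this conditional law. Define $U,N$ by (9), so that (17) still holds. Put $\varepsilon=(1-\theta/\lambda)/20$. Then $p_s\ge5B^2/\varepsilon^2$.

Consider a step $t\ge s$ with $p_t\ge B^2/\varepsilon^2$. We have

$$X_{t+1}=(1-\mu_t)X_t+\omega_tV_t+\mu_t\bar P_t+\eta_t,$$

where $\bar P_t$ is a weighted average of the two best positions, so $|\bar P_t|\le\varepsilon\sqrt{p_t}$. The noise $\eta_t$ has mean zero given the past. The triangle inequality gives $E\eta_t^2\ge(1-\varepsilon)^2R_tp_t$.

Let $U_0=\mu_t-1-\omega_tx$ and $N_0=\sqrt{\omega_t^2y^2+R_t}$. Project $X_{t+1}$ onto $X_t$ and onto its orthogonal complement. Since $\mu_t\le\sqrt6N_0$,

$$|U-U_0|\le\sqrt6\,\varepsilon N_0,\qquad N\ge(1-\varepsilon)N_0-\varepsilon\mu_t\ge(1-4\varepsilon)N_0.$$

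The vector $(U+\beta,(1-4\varepsilon)N_0)$ is within $5\varepsilon N_0$ of $(U_0+\beta,N_0)$. So the length of $(U+\beta,N)$ is at least $1-5\varepsilon$ times that of $(U_0+\beta,N_0)$. It follows that

$$H(U,N)+\lambda+\beta^2\ge(1-10\varepsilon)\left(H(U_0,N_0)+\lambda+\beta^2\right).$$

Lemma 2 gives $\lambda+\beta^2\le H(U_0,N_0)$, and hence $H(U,N)\ge(1-20\varepsilon)H(U_0,N_0)$. Applying Lemma 2 again,

$$\Phi_{t+1}\ge\frac\theta\lambda\max\left\{\lambda\Phi_t,\tfrac32n^2p_t\right\}.$$

If this holds at steps $s,\dots,t-1$, the chain of inequalities in Theorem 1 gives $p_t\ge\frac15\theta^{t-s}p_s\ge B^2/\varepsilon^2$. By induction, it holds at every step. Multiplying by the probability of the conditioning event finishes the proof. □

## 4. Parameter Selection Guidelines

We return to stagnation. Suppose first that all three parameters may vary, subject only to a lower limit on the total acceleration.

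**Corollary 1.** Let $c$ be real, and let $X_0,V_0$ be uncorrelated. Every schedule with $c_{1,t}+c_{2,t}\ge2c$ satisfies $DX_t\ge\frac15L(c)^tDX_0$. The best constant factor under the same restriction is

$$L(c)=\begin{cases}1/7,&c\le6/7,\\ \Lambda(c,c^2/6),&c>6/7.\end{cases}$$

**Proof:** For $c\le6/7$, use Theorem 2. For $c>6/7$, Eq. (3) gives $R_t\ge c^2/6$, so Theorem 1 applies. Applied to constant triples with $P_i=P_g$, these bounds show that $L(c)$ is at least the displayed value. The triples $\{0,6/7,6/7\}$ and $\{\omega^*,c,c\}$ attain it. □

The bound also holds for a random schedule independent of the initial state and of the numbers $r_{1,t},r_{2,t}$. Condition on the schedule and use $DX_t\ge E[D(X_t\mid\text{schedule})]$.

Suppose next that only the inertia weight varies.

**Corollary 2.** Fix $c_1,c_2>0$ and $P_i\ne P_g$. Some inertia schedule keeps $DX_t$ bounded if and only if

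$$\sqrt R<2\sqrt\mu-\mu.\tag{23}$$

In that case, the constant $\omega=\sqrt\mu-1$ makes $DX_t$ converge. If $c_1=c_2=c\in[1,c_*)$, every inertia schedule satisfies

$$\limsup_{t\to\infty}DX_t\ge\frac{c\,(P_g-P_i)^2}{24(2-\sqrt c)^2-4c},\tag{24}$$

and the same constant gives equality.

**Proof:** If (23) holds, then $\omega=\sqrt\mu-1$ lies in $(-1,1)$, and (22) gives $f(1)>0$. The variance therefore converges to (5). When $c_1=c_2=c$, this limit is the right side of (24).

For necessity, note that (23) always holds when $\mu<1$, because positive coefficients give $R\le\mu^2/3$. Suppose $\mu\ge1$ and $DX_t\le M$ for all large $t$. Minimizing the bracket in (7) over $EX_t$ gives

$$E\eta_t^2\ge R\,DX_t+Q,\qquad Q=\frac{c_1^2c_2^2(P_g-P_i)^2}{12(c_1^2+c_2^2)}>0.$$

Thus $DX_t\ge Q$ for $t\ge1$, and $E\eta_t^2\ge(R+Q/M)DX_t$ for large $t$. Theorem 1 and the remark after it force $\Lambda(\mu,R+Q/M)\le1$. By Lemma 3,

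$$\sqrt{R+Q/M}\le2\sqrt\mu-\mu.$$

This proves (23). It also gives $M\ge Q/(\mu(2-\sqrt\mu)^2-R)$, which yields (24) when $c_1=c_2=c$. □

Finally, fix $c_1+c_2\ge2$. The factor $\lambda_{\max D}$ is continuous in $\omega$, and it is at least $|\omega|$ because the roots of (4) have product $\omega^3$. It therefore takes every value in $[\Lambda,\infty)$. By Theorem 1, inertia schedules produce no exponential rate below this interval. If parameters are selected by the exponential rate of the variance, constant inertia weights already provide every finite choice.

## 5. Performance Comparison

Table 1 applies Theorem 1 to the four parameter sets compared by Jiang et al. (2007), and to the common choice $c_1=c_2=2$. The column $\lambda_{\max D}$ is theirs. The last two columns are rounded solutions of (11) and are not used in any proof.

| Set | $c_1$ | $c_2$ | $\omega$ | $\lambda_{\max D}$ | Smallest factor over all inertia schedules | Attained at $\omega^*$ |
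|---|---|---|---|---|---|---|
| A | 1.494 | 1.494 | 0.729 | 0.942 | 0.48 | 0.15 |
| B | 2.041 | 0.948 | 0.729 | 0.975 | 0.53 | 0.16 |
| C | 1.7 | 1.7 | 0.6 | 0.889 | 0.67 | 0.25 |
| D | 1.7 | 1.7 | 0.715 | 0.995 | 0.67 | 0.25 |
| – | 2 | 2 | – | – | 0.98 | 0.41 |

Table 1. Convergence factors of the variance in stagnation

Outside the hypotheses above, varying the inertia can win. In the following examples, $c_1,c_2$ are fixed and $\phi_t=c_1r_{1,t}+c_2r_{2,t}$.

**1. Expectation instead of variance.** Let $\mu>0$ and $Y_t=EX_t-(c_1P_i+c_2P_g)/(c_1+c_2)$. Take $\omega_1=(1-\mu)^2/\mu$ and all other inertia weights zero. Then

$$Y_2=[(1-\mu)^2-\omega_1\mu]Y_0=0,$$

and $Y_t=0$ afterwards. Constant inertia, in contrast, guarantees convergence of the expectation only if $\mu<4$. The lower bounds therefore depend on the randomness of PSO.

**2. Small fixed acceleration.** Let $c_1=c_2=c$ and $P_i=P_g=0$. Alternate the inertia weights $0$ and $6/(7c)$. Each pair of steps multiplies the position by an independent copy of

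$$(1-\phi_1)(1-\phi_0)-\frac{6\phi_0}{7c}.$$

Its second moment tends to $1/7$ as $c\downarrow0$, so the factor per step tends to $7^{-1/2}$.

For constant inertia, the roots of the polynomial $z^2-\psi z+\omega$ of the mean recurrence satisfy $(1-z_1)(1-z_2)=c$. For $c<1$, one root has modulus at least $1-\sqrt c$, so $\lambda_{\max D}\ge(1-\sqrt c)^2\to1$. Thus Theorem 1 cannot hold for all pairs $(\mu,R)$. This is consistent with Corollary 1, where the constant competitor may use a larger acceleration.

**3. Coefficients of opposite signs.** For small $\mu>0$, take $c_{1,2}=\mu\pm\sqrt{30\mu-\mu^2}$. Then $R=5\mu$, so (23) fails, and (22) gives $f(1)<0$ for every $|\omega|<1$. Use the schedule of period 21

$$\omega_0=0,\qquad\omega_1=\dots=\omega_{19}=-4,\qquad\omega_{20}=-4/5.$$

One period maps $X$ to $FX+F'$, where $(F,F')$ is square integrable and independent of $X$. The multiplier $F$ is a multilinear polynomial in $\phi_0,\dots,\phi_{20}$ with coefficients independent of $\mu$. Its terms of degree at most one are $1-\sum_jd_j\phi_j$, where

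$$d_{20}=1,\qquad d_j=1+\omega_{j+1}d_{j+1}=\tfrac15\quad(j<20).$$

Since $E\phi_j=\mu$ and $E\phi_j^2=5\mu+\mu^2$, every monomial of $F^2$ involving at least two distinct variables has expectation $O(\mu^2)$. Hence

$$EF^2=1-2\mu\sum_jd_j+5\mu\sum_jd_j^2+O(\mu^2)=1-\mu+O(\mu^2).$$

This is below 1 for small $\mu$, so the variance stays bounded. Positivity of the coefficients cannot be dropped from Corollary 2.

**4. Inertia depending on the particle's state.** Let $P_i=P_g=0$ and $X_0V_0\ne0$ almost surely. The rule $\omega_t=(\mu-1)X_t/V_t$ gives $X_{t+1}=(\mu-\phi_t)X_t$, and so $EX_t^2=R^tEX_0^2$. For $c_1=c_2=c>0$, this tends to zero whenever $c<\sqrt6$, and $\sqrt6>c_*$. The bounds therefore do not extend to rules that observe the coordinate they control.

## 6. Conclusion

For a stagnating particle with uncorrelated initial position and velocity, and under any lower limit on the total acceleration, no predetermined schedule improves on the best constant convergence factor of the variance. Over any number of steps, the variance stays above one fifth of the corresponding geometric sequence. For fixed positive acceleration coefficients and distinct best positions, inertia schedules cannot enlarge the range found by Jiang et al. (2007).

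These results concern second moments. They do not rank schedules by almost sure convergence or by optimization performance. The optimal inertia schedule for fixed small acceleration, and the exact range for coefficients of opposite signs, remain open. Examples 2 and 3 show that constants are not optimal in those cases.
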